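# A One-Induction Proof of Convergence for Discretized Dynamic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bertsekas (1975) considered finite horizon stochastic control problems with compact state and control sets, finitely many disturbance values, and Lipschitz data and constraints. He proved that discretizing the dynamic programming algorithm causes an error at most proportional to the mesh. The same bound holds for the value of the resulting control law, wherever that value is defined. This note proves both bounds, under both of his sets of assumptions, by one short induction. The proof compares the exact and approximate algorithms at two nearby states, and needs no preliminary result on the regularity of the value functions.**

## I. Introduction

A dynamic program with continuous states and controls is usually solved on a grid, and the computed control law is then applied to the original system. One needs to know both that the computed value is nearly correct and that the law is nearly optimal. The main theorem of Bertsekas [1, Proposition 2] gives both assurances, with an error linear in the mesh, for finite horizon problems with compact spaces, Lipschitz data, and finite disturbance sets. Our purpose is to give a simpler proof of it.

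Other early results on discretization are due to Fox [5] and Whitt [12]. The proof in [1] consists of three inductions: one for Lipschitz continuity of the value functions, one for the computed value, and one for the control law. Finite and continuous control sets are treated separately, and for the latter the last two inductions are left to the reader. Hinderer [7] developed general tools for the Lipschitz step and applied them to the algorithm of [1]. Error bounds for related infinite horizon models appear in [4], [9], [10]. The shortest route known to us combines a Lipschitz lemma for a value function with general perturbation bounds for values and control laws, such as those of [2] or [11, Theorem 9]. It is tidier than [1] but has the same three parts.

The proof below dispenses with the Lipschitz lemma. It compares the exact value at a state $x$ directly with the approximate values at a nearby state $y$. Nearby states with nearby controls have nearby successors, so this comparison carries itself from one stage to the next. The whole argument is one estimate of an expectation, one comparison of suprema, and the triangle inequality. Lipschitz continuity of the value functions comes out as a consequence.

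Comparing two solutions at different points is an old device. It appears as doubling of variables for Hamilton–Jacobi equations [3], and in simulation relations between control systems [6], [8]. The splitting (12) of an expectation is standard, and the idea of reaching the control law through the computed value is already in [1]. Our contribution is the induction hypothesis (10), which makes the separate steps unnecessary.

## II. The Finite Horizon Problem and Its Discretization

The state at time $k=0,\dots,N$ lies in a compact subset $S_k$ of a Euclidean space. For $k<N$, the controls allowed at $x\in S_k$ form a set $U_k(x)$, and the disturbance lies in a finite set $W_k$. All these sets are nonempty. Put $U_k=\bigcup_{x\in S_k}U_k(x)$.

For each pair $z=(x,u)\in S_k\times U_k$, the disturbance $w$ has probability $p_k(z,w)$ and produces a return $g_k(z,w)$ and a next state $f_k(z,w)$. The terminal return is $g_N(x)$. We call $z$ *admissible* if $u\in U_k(x)$, and assume as in [1] that

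$$f_k(z,w)\in S_{k+1}\qquad\text{for all admissible } z \text{ and all } w\in W_k. \tag{1}$$

For a function $V$ of the next state, write

$$F_k(z;V)=\sum_{w}p_k(z,w)\big[g_k(z,w)+V(f_k(z,w))\big],$$

where terms of probability zero are omitted. The exact algorithm is

$$J_N=g_N,\qquad J_k(x)=\sup_{u\in U_k(x)}F_k(x,u;J_{k+1}). \tag{2}$$

Two sets of assumptions are considered in [1].

### Assumptions A

Each $U_k$ is finite, and $U_k(x)=U_k$ for all $x$. The functions $f_k,g_k,p_k$ and $g_N$ are Lipschitz in $x$.

### Assumptions B

The sets $U_k(x)$ and $U_k$ are compact subsets of a Euclidean space. There is a constant $P\ge0$ such that

$$\operatorname{dist}\big(u,U_k(x')\big)\le P\|x-x'\|\qquad\text{for all } x,x'\in S_k,\ u\in U_k(x). \tag{3}$$

The function $g_N$ is Lipschitz. For each $w$, the functions $f_k,g_k,p_k$ are Lipschitz on $S_k\times U_k$, with the distance $\|z-z'\|=\|x-x'\|+\|u-u'\|$.

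### Discretization Procedure

Partition each of $S_0,\dots,S_N$ into finitely many cells and choose a grid point in each cell. Let $\bar x$ denote the grid point of the cell containing $x$. Choose finite sets $H_k\subset U_k$ that meet every $U_k(\bar x)$. Under Assumptions A take $H_k=U_k$. The discretized algorithm is

$$\hat J_N(x)=g_N(\bar x),\qquad \hat J_k(x)=\max_{u\in U_k(\bar x)\cap H_k}F_k(\bar x,u;\hat J_{k+1}). \tag{4}$$

Let $\mu_k(x)=\mu_k(\bar x)$ be any maximizer in (4). The value of this piecewise-constant law in the original system is given by

$$\tilde J_N=g_N,\qquad \tilde J_k(x)=F_k(x,\mu_k(x);\tilde J_{k+1}). \tag{5}$$

This defines $\tilde J_k(x)$ precisely when the closed-loop trajectory from $x$ stays in the sets $S_j$ with probability one. That is always so under Assumptions A. It is also so under Assumptions B if (1) holds on all of $S_k\times U_k$, as is implicit in [1, eq. (19)]. We do not impose this extra condition, and we bound $\tilde J_k$ at every point where it is defined (see Remark 2).

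The mesh is $d=d_s+d_c$, where

$$d_s=\max_{k\le N}\ \sup_{x\in S_k}\|x-\bar x\|,\qquad d_c=\max_{k<N}\ \max_{x\in S_k}\ \max_{u\in U_k(\bar x)}\operatorname{dist}\big(u,U_k(\bar x)\cap H_k\big). \tag{6}$$

Under Assumptions A we have $d_c=0$. The index $k=N$ is omitted from the definition of $d_s$ printed in [1, eq. (28)], but it is needed, and is used in [1, eq. (40)].

Assumptions A are a special case of Assumptions B. To see this, label the controls by distinct integers and take $P=0$. Each function $\varphi$ among $f_k,g_k,p_k$ is bounded. For fixed $w$ and $u\ne u'$ it therefore satisfies $\|\varphi(x,u)-\varphi(x',u')\|\le 2\sup\|\varphi\|\cdot|u-u'|$, so it is jointly Lipschitz.

We may thus work under Assumptions B. Fix a common Lipschitz constant $L\ge1$ for $g_N$ and all $f_k(\cdot,w)$, $g_k(\cdot,w)$, large enough that also

$$\sum_w|p_k(z,w)-p_k(z',w)|\le L\|z-z'\|.$$

Put $B=\sum_{k=0}^N\sup|g_k|$. Since averages and suprema preserve bounds, (2) gives

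$$|g_k(z,w)+J_{k+1}(f_k(z,w))|\le B\qquad\text{for admissible } z. \tag{7}$$

## III. Convergence Results

Define the following constants, which do not depend on the grids:

$$K=L(2P+3),\qquad \beta_N=2L,\qquad \beta_k=3K(B+1+\beta_{k+1}). \tag{8}$$

The next proposition is [1, Proposition 2]. It gives inequalities (36), (37) of that paper under Assumptions A, where $d=d_s$, and inequalities (38), (39) under Assumptions B.

*Proposition 1:* Under Assumptions A or B, for all $k=0,\dots,N$ and $x\in S_k$,

$$|J_k(x)-\hat J_k(x)|\le\beta_k d,\qquad |J_k(x)-\tilde J_k(x)|\le\beta_k d, \tag{9}$$

the second inequality holding wherever $\tilde J_k(x)$ is defined.

*Proof:* We show by backward induction that, for all $r\ge d$ and all $x,y\in S_k$ with $\|x-y\|\le r$,

$$|J_k(x)-\hat J_k(y)|\le\beta_k r,\qquad |J_k(x)-\tilde J_k(y)|\le\beta_k r, \tag{10}$$

the latter wherever $\tilde J_k(y)$ is defined. Taking $y=x$ and $r=d$ gives (9).

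Note that $\|x-\bar y\|\le2r$. This gives (10) for $k=N$, because $g_N$ is $L$-Lipschitz. Now assume (10) at time $k+1$, fix $r,x,y$ at time $k$, and put $\epsilon=\beta_kr/3$.

Let $V$ be either $\hat J_{k+1}$ or $\tilde J_{k+1}$. We claim that if $z$ is admissible and $F_k(z';V)$ is defined, then

$$\|z-z'\|\le(2P+3)r\quad\Longrightarrow\quad|F_k(z;J_{k+1})-F_k(z';V)|\le\epsilon. \tag{11}$$

With $a_w=g_k(z,w)+J_{k+1}(f_k(z,w))$ and $a'_w=g_k(z',w)+V(f_k(z',w))$, the difference in (11) is

$$\sum_w\big[p_k(z,w)-p_k(z',w)\big]a_w+\sum_{w:\,p_k(z',w)>0}p_k(z',w)\,(a_w-a'_w). \tag{12}$$

By (7), the first sum is at most $KrB$ in absolute value. In each term of the second sum, the two returns differ by at most $Kr$, and so do the two next states. The induction hypothesis, with $Kr\ge d$ in place of $r$, gives $|a_w-a_w'|\le Kr+\beta_{k+1}Kr$. The total is at most $K(B+1+\beta_{k+1})r=\epsilon$, which proves (11).

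By (3) and (6), every $u\in U_k(x)$ is within $2Pr+r$ of some $u'\in U_k(\bar y)\cap H_k$. By (3), every $u'\in U_k(\bar y)\cap H_k$ is within $2Pr$ of some $u\in U_k(x)$. In both cases (11) applies to $z=(x,u)$ and $z'=(\bar y,u')$. So each term in the supremum defining $J_k(x)$ is within $\epsilon$ of a term in the maximum defining $\hat J_k(y)$, and conversely. Hence

$$|J_k(x)-\hat J_k(y)|\le\epsilon.$$

Finally, let $u=\mu_k(y)$. The pair $(\bar y,u)$ is admissible, so by (11) both

$$\hat J_k(y)=F_k(\bar y,u;\hat J_{k+1})\qquad\text{and}\qquad\tilde J_k(y)=F_k(y,u;\tilde J_{k+1})$$

are within $\epsilon$ of $F_k(\bar y,u;J_{k+1})$. Therefore $|J_k(x)-\tilde J_k(y)|\le3\epsilon=\beta_kr$. Q.E.D.

*Remark 1:* The Lipschitz continuity proved first in [1, Proposition 1] now follows. By compactness there are grids with arbitrarily small $d$. If $x\neq y$ and $d\le\|x-y\|$, then comparing both values with $\hat J_k(y)$ gives $|J_k(x)-J_k(y)|\le\beta_k(\|x-y\|+d)$. Now let $d\to0$.

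*Remark 2:* With state-dependent constraints, $\mu_k(y)$ need not belong to $U_k(y)$, and (5) may then be undefined. For example, take $N=1$, $S_0=[0,1]$, $U_0(x)=\{x\}$, $f_0(x,u,w)=x-u$ and $S_1=\{0\}$. Then $\tilde J_0$ is defined only at the grid points. The proviso in Proposition 1 is therefore needed for the statement of [1] to have a meaning.

The same proof covers an admissible version of the law. Replace $\mu_k(y)$ in (5) by a nearest point $\nu_k(y)$ of $U_k(y)$. By (1), the value of this law is defined everywhere. By (3), the pair $(y,\nu_k(y))$ is within $(P+1)r$ of $(\bar y,\mu_k(y))$, so (11) still applies in the last paragraph of the proof. Thus (9) holds for this law at every state, with the same constants.

*Remark 3:* The theorem of [1] asserts only that grid-independent constants exist, and we have not optimized (8). These constants grow geometrically with the horizon even for contracting dynamics. In that case, tracking the Lipschitz constants of the $J_k$ separately can give smaller ones.

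## IV. Discounted Problems over an Infinite Horizon

For completeness we recover the infinite horizon result of [1], using the truncation argument given there. Let the data and grids be independent of $k$ and satisfy (1) and Assumptions A or B. Let $0<c<1$. On bounded functions on $S$, define

$$TV(x)=\sup_{u\in U(x)}F(x,u;cV),\qquad \hat TV(x)=\max_{u\in U(\bar x)\cap H}F(\bar x,u;cV).$$

Both maps are contractions of modulus $c$ in the supremum norm. Their fixed points $J_\infty$ and $\hat J_\infty$ have norm at most $M=\sup|g|/(1-c)$.

*Proposition 2:* Under these assumptions, $\|J_\infty-\hat J_\infty\|_\infty\to0$ as $d\to0$.

*Proof:* Consider the $m$-stage problem with returns $c^kg$ and terminal return zero. Its exact and discretized values at time $0$ are $T^m0$ and $\hat T^m0$, which are within $Mc^m$ of $J_\infty$ and $\hat J_\infty$, respectively. Proposition 1 gives a constant $\gamma_m$, independent of the grids, such that

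$$\|J_\infty-\hat J_\infty\|_\infty\le2Mc^m+\gamma_md.$$

Let $d\to0$ and then $m\to\infty$. Q.E.D.
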